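\documentclass[11pt,oneside]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[a4paper]{geometry}
\usepackage{setspace}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\0}{\boldsymbol{0}}
\newcommand{\G}{\boldsymbol{\Gamma}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
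\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\allowdisplaybreaks
\title{Rigidity and Schoenberg-Type Theorems\\ for Cross-Variograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setstretch{1.25}

\begin{abstract}
We study what remains of Schoenberg's theorem when functions act on a cross-variogram $\G$ as matrix functions. If $\G$ is analytic at the origin, then $\exp(-t\G)$ is positive definite for all $t>0$ only if a fixed rotation makes $\G$ diagonal. Among the Denjoy-Carleman classes given by a monotone sequence, this rigidity holds in exactly the quasi-analytic ones. For continuous cross-variograms that are isotropic and valid in all dimensions, a bounded, non-constant, completely monotone function $f$ escapes the corresponding rigidity if and only if $xf''(x)/|f'(x)|$ is bounded. The continuous functions that turn all cross-variograms of complete Bernstein type, of every matrix size, into covariance functions are the Stieltjes functions. We obtain Gneiting-Mat\'ern space-time models with non-commuting coregionalization matrices, and the exact parameter range in which all of them are valid.
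\end{abstract}

\section{Introduction}

Covariance models are rarely verified from the definition. They are usually obtained from simpler objects by a transformation that is known to preserve validity. In univariate geostatistics, the basic tool is Schoenberg's theorem: an even function $\gamma$ with $\gamma(\0)=0$ is a variogram if and only if $\exp(-t\gamma)$ is a correlation function for all $t>0$ \cite{berg1984,schoenberg1938a}. By mixing, every bounded completely monotone function turns variograms into covariance functions, and Gneiting's space-time class \cite{gneiting2002} rests on the same fact.

For an $m$-variate random field $(Z_1,\dots,Z_m)^\top$ on $\RR^d$, two notions of a variogram compete, the cross-variogram \cite{myers1982} and the pseudo-variogram \cite{myers1991}. Their entries are
\begin{align*}
\Gamma_{ij}(\h)&=\tfrac12\Cov\big(Z_i(\x+\h)-Z_i(\x),\,Z_j(\x+\h)-Z_j(\x)\big),\\
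\gamma_{ij}(\h)&=\tfrac12\Var\big(Z_i(\x+\h)-Z_j(\x)\big),
\end{align*}
respectively, provided that the right-hand sides do not depend on $\x$. D\"orr and Schlather \cite{doerr2021} showed that Schoenberg's theorem holds for pseudo-variograms if the exponential is applied to each entry, see also \cite{gesztesy2016}. This has led to many multivariate models \cite{allard2022,doerr2021,doerr2022}. Pseudo-variograms are restrictive, however. The difference $\sqrt{\gamma_{ii}}-\sqrt{\gamma_{jj}}$ is always bounded \cite{oesting2017}, \cite[Corollary 2.4]{doerr2021}, so unbounded diagonal entries must all grow at the same rate. Cross-variograms have no such restriction, and they are easy to construct: the linear model of coregionalization $\G=\sum_kA_k\gamma_k$ is valid for any positive semi-definite matrices $A_k$ and any variograms $\gamma_k$ \cite{wackernagel2003}. But their entrywise exponential is not positive definite in general \cite[Remark 2]{schlather2010}, and the results of \cite{doerr2021} show that it is so for all $t>0$ only if all entries of $\G$ agree.

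The entrywise exponential is not the natural one for cross-variograms. Their values are positive semi-definite matrices, and their class is invariant under rotations of the components. The operation that respects this structure is the matrix function $f(\G(\h))$, in which $f$ acts on the eigenvalues. Whether $f(t\G)$ is positive definite is a non-commutative question, because the eigenvectors of $\G(\h)$ vary with $\h$. For the exponential, it asks for the convolution semigroups of measures with positive semi-definite values; see \cite{chu2008} for semigroups of matrix-valued measures. We are not aware of an earlier answer. The closest results seem to be the following. Gesztesy and Pang \cite{gesztesy2016} study the failure of a related property, the preservation of positivity by matrix-valued Fourier multipliers. For Hermitian $A$ and $B$, the function $s\mapsto\tr\exp(B+sA)$ is the Laplace transform of a positive measure \cite{stahl2013}, whereas Katsnelson \cite{katsnelson2016} showed by an example that this fails without the trace. Finally, a $C^*$-algebra is commutative if the square or the exponential is monotone on it \cite{ogasawara1955,wu2001}.

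This article determines when the matrix version of Schoenberg's theorem is rigid. Section~\ref{sec:prelim} provides a commutator inequality for matrix exponentials. In Section~\ref{sec:exp}, we use it to prove the main result, Theorem~\ref{thm:main}: in every fixed dimension, and under a quasi-analytic bound on the derivatives at the origin alone, Schoenberg's theorem holds only for rotated diagonal models. Quasi-analyticity is the exact threshold. Section~\ref{sec:other} turns to other functions $f$. We identify those that work for all cross-variograms of complete Bernstein type, and those that admit any non-commutative example among the continuous isotropic models valid in all dimensions. In Section~\ref{sec:gneiting}, this gives matrix versions of Gneiting's model in which the coregionalization matrices are subject to no condition other than positive semi-definiteness. We do not describe all non-smooth cross-variograms in a fixed dimension whose exponentials are positive definite.

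\section{Matrix functions and commutators}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $[A,B]=AB-BA$, and $A\succeq B$ if $A-B$ is positive semi-definite. A function $C:\RR^d\to\CC^{m\times m}$ is positive definite if $\sum_{i,j}\bb{a_i}^*C(\bb{x_i}-\bb{x_j})\bb{a_j}\ge0$ for all finite families $\bb{x_i}\in\RR^d$, $\bb{a_i}\in\CC^m$. If $C$ is continuous at the origin, this holds if and only if
$$C(\h)=\int e^{\imath\langle\h,\x\rangle}M(d\x)$$
for a finite measure $M$ with positive semi-definite values, the spectral measure \cite{cramer1940}. By polarization, a continuous even function with real symmetric values is therefore positive definite as soon as $\vv^\top C\vv$ is so for every $\vv\in\RR^m$.

An even function $\G$ with real symmetric values and $\G(\0)=0$ is a cross-variogram if and only if $\sum_{i,j}\bb{a_i}^\top\G(\bb{x_i}-\bb{x_j})\bb{a_j}\le0$ whenever $\sum_i\bb{a_i}=\0$ \cite{ma2011}. If such a function has positive definite exponentials $\exp(-t\G)$, $t>0$, then it is a cross-variogram, being the limit of $(I-\exp(-t\G))/t$ as $t\to0$. Our concern is the converse. It holds trivially in the following case.

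\begin{definition}
A cross-variogram $\G$ decouples if $\G=U\diag(\gamma_1,\dots,\gamma_m)U^\top$ for an orthogonal matrix $U$ and variograms $\gamma_1,\dots,\gamma_m$.
\end{definition}

Equivalently, the matrices $\G(\h)$, $\h\in\RR^d$, commute with each other. We shall obtain this from commutation with the derivatives. For analytic Hermitian functions of one variable, this step is due to Goff \cite{goff1981}. We need it for series in several variables that may diverge.

\begin{lemma}\label{lem:formal}
Let $K(\z)=\sum_\alpha K_\alpha\z^\alpha$ be a formal power series in $d$ variables with Hermitian $m\times m$ coefficients. If $[K,\partial_jK]=0$ for $j=1,\dots,d$, then the matrices $K_\alpha$ commute with each other.
\end{lemma}

\begin{proof}
Fix rationally independent numbers $w_1,\dots,w_d>0$ and put $w(\alpha)=\sum_jw_j\alpha_j$. The map $w$ is injective and takes finitely many values in each bounded set, so we may use induction on $w(\alpha)$. Multiplying the assumption by $w_jz_j$ and summing over $j$, we get for every multi-index $\delta$
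\begin{equation}\label{eq:coeff}
\sum_{\alpha+\alpha'=\delta,\ w(\alpha)<w(\alpha')}\big(w(\alpha')-w(\alpha)\big)[K_\alpha,K_{\alpha'}]=0.
\end{equation}
If all coefficients are multiples of $I$, there is nothing to prove. Otherwise, let $H=K_{\alpha_0}$ be the first one that is not. We claim that every $K_{\alpha_1}$ commutes with $H$. This is clear for $w(\alpha_1)\le w(\alpha_0)$. For $w(\alpha_1)>w(\alpha_0)$, take $\delta=\alpha_0+\alpha_1$ in \eqref{eq:coeff}. The terms with $w(\alpha)<w(\alpha_0)$ vanish. Those with $w(\alpha)>w(\alpha_0)$ satisfy $w(\alpha)<w(\alpha')<w(\alpha_1)$ and commute with $H$ by induction. Hence $[H,[H,K_{\alpha_1}]]=0$, which implies $[H,K_{\alpha_1}]=0$ because $H$ is Hermitian.

Thus all coefficients leave the eigenspaces of $H$ invariant. These have dimension less than $m$, and induction on $m$ completes the proof.
\end{proof}

If $F(s)=\int e^{sx}M(dx)$ for a measure $M$ with positive semi-definite values, then the block matrix formed by $F$, $F'$ and $F''$ is positive semi-definite. For $F=\exp(tK)$, even an approximate version of this property bounds the commutator of $K$ and $K'$.

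\begin{lemma}\label{lem:commutator}
Let $K$ be a smooth function of a real variable with Hermitian $m\times m$ values, let $t>0$ and $F=\exp(tK)$. Suppose that, at some point, $\|K\|\le R$, $\|K'\|\le R$ and
$$\begin{pmatrix}F&F'\\F'&F''\end{pmatrix}\succeq-\eta I_{2m}$$
with $\eta\ge0$. Then, at this point,
\begin{equation}\label{eq:commutator}
\frac{t^3}6\,\big\|[K,K']\big\|_F^2\le 2mRt\,\|K''\|+4mR\,\eta\, e^{7tR}.
\end{equation}
\end{lemma}

\begin{proof}
Choose an orthonormal basis $(\bb{e_a})$ in which $K=\diag(\kappa_1,\dots,\kappa_m)$ at the given point, and put $s_{ab}=t(\kappa_b-\kappa_a)$. Duhamel's expansion of the exponential gives
\begin{align*}
F'_{ab}&=te^{t\kappa_a}\,\frac{e^{s_{ab}}-1}{s_{ab}}\,K'_{ab},\\
F''_{aa}&=te^{t\kappa_a}K''_{aa}+2t^2e^{t\kappa_a}\sum_b\frac{e^{s_{ab}}-1-s_{ab}}{s_{ab}^2}\,|K'_{ab}|^2,
\end{align*}
where the quotients are extended by continuity. For $D=F''-F'F^{-1}F'$, it follows that
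$$e^{-t\kappa_a}D_{aa}=tK''_{aa}+2t^2\sum_b\sigma(s_{ab})|K'_{ab}|^2,\qquad\sigma(s)=\frac{\sinh s-s}{s^2}.$$
The function $\sigma$ is odd and satisfies $s\sigma(s)\ge s^2/6$. We multiply by $p_a=\kappa_a-\min_b\kappa_b\in[0,2R]$, sum over $a$ and symmetrize in $a$ and $b$:
\begin{align*}
\sum_ap_ae^{-t\kappa_a}D_{aa}&=t\sum_ap_aK''_{aa}-t\sum_{a,b}s_{ab}\sigma(s_{ab})|K'_{ab}|^2\\
&\le2mRt\,\|K''\|-\frac{t^3}6\big\|[K,K']\big\|_F^2.
\end{align*}
On the other hand, $\|F^{-1}F'\|\le tRe^{2tR}\le e^{3tR}$. Testing the block matrix with the vector $(-F^{-1}F'\bb{e_a},\bb{e_a})$ therefore gives $D_{aa}\ge-2\eta e^{6tR}$. So the left-hand side above is at least $-4mR\eta e^{7tR}$.
\end{proof}

\begin{remark}
With $K(s)=B+sA$, $t=1$ and $\eta=0$, Lemma~\ref{lem:commutator} shows that $\exp(B+sA)$ is the Laplace transform of a measure with positive semi-definite values only if the Hermitian matrices $A$ and $B$ commute. Thus every non-commuting pair behaves like the example in \cite{katsnelson2016}.
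\end{remark}

\section{Rigidity of the matrix exponential}\label{sec:exp}

Let $\ell=(\ell_n)_{n\ge1}$ be a sequence with $1\le\ell_1\le\ell_2\le\cdots$. We say that $\G:\RR^d\to\CC^{m\times m}$ is of class $\ell$ if it is infinitely differentiable near the origin and if, for some $c\ge1$,
\begin{equation}\label{eq:class}
\|\partial^\alpha\G(\0)\|\le|\alpha|!\,\big(c\,\ell_{|\alpha|}\big)^{|\alpha|}\qquad\text{for all }\alpha\ne0.
\end{equation}
Functions that are analytic at the origin are of class $\ell\equiv1$. The Denjoy-Carleman class defined by such bounds is quasi-analytic if and only if $\sum_n1/(n\ell_n)=\infty$ \cite[Section 1.3]{hoermander1990}. This holds for $\ell_n=\log(e+n)$ and fails for every higher power of the logarithm. In part (i) of the next theorem, we assume neither symmetry nor $\G(\0)=0$, so that asymmetric models are covered as well.

\begin{theorem}\label{thm:main}
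Let $d\ge1$ and $m\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Let $\sum_n1/(n\ell_n)=\infty$, and let $\G:\RR^d\to\CC^{m\times m}$ be of class $\ell$. Then $\exp(-t\G)$ is positive definite for all $t>0$ if and only if
$$\G=U\diag(\psi_1,\dots,\psi_m)U^*$$
for a unitary matrix $U$ and scalar functions $\psi_k$ such that $e^{-t\psi_k}$ is positive definite for all $t>0$. For a cross-variogram of class $\ell$, this holds if and only if it decouples.
\item Let $\sum_n1/(n\ell_n)<\infty$. Then there is a cross-variogram $\G:\RR^d\to\RR^{m\times m}$ of class $\ell$ that does not decouple, although $\exp(-t\G)$ is positive definite for all $t>0$.
\end{enumerate}
\end{theorem}

If the spectral measures have a common exponential moment, one can apply Lemma~\ref{lem:commutator} to their Laplace transforms and let $t\to\infty$. In general, these transforms do not exist. We replace the exponential by its Taylor polynomials of even degree, which are still positive, and let $t$ grow together with the degree.

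\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) The if part is obvious. Suppose that $\exp(-t\G)$ is positive definite for all $t>0$, with spectral measure $M_t$. Since $\G$ is smooth near $\0$, all moments of $M_t$ are finite. Differentiating $\exp(-t\G(-\h))=\exp(-t\G(\h))^*$ at $t=0$ gives $\G(-\h)=\G(\h)^*$. Hence the matrices
$$K_\alpha=-(-\imath)^{|\alpha|}\,\partial^\alpha\G(\0)/\alpha!$$
are Hermitian. Let $K(\z)=\sum_\alpha K_\alpha\z^\alpha$ be the formal series, and let $K^{[n]}$ be its truncation to degrees at most $n$. Comparing Taylor coefficients at the origin, we have
\begin{equation}\label{eq:moments}
\int\x^\alpha M_t(d\x)=\partial^\alpha\exp\big(tK^{[n]}\big)(\0),\qquad|\alpha|\le n.
\end{equation}
Put $|\z|_1=\sum_j|z_j|$, $\rho_n=1/(2c\ell_n)$ and $R_0=\|K_0\|+1$. By \eqref{eq:class} and the multinomial theorem, the homogeneous part of $K$ of degree $k\ge1$ is bounded by $(c\ell_k|\z|_1)^k$. As $\ell$ is monotone,
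\begin{equation}\label{eq:Kbound}
\|K^{[n]}(\z)\|\le R_0,\qquad\z\in\CC^d,\quad|\z|_1\le\rho_n.
\end{equation}
We use repeatedly the following form of Cauchy's estimate. If an analytic function is bounded by $L$ on $\{|\z|_1\le r\}$, then its homogeneous part of degree $k$ is bounded by $L(|\z|_1/r)^k$.

\emph{Step 1: approximate positivity.} Fix $j\in\{1,\dots,d\}$, an even $n\ge4$ and $t>0$. Write $\rho=\rho_n$ and $F=\exp(tK^{[n]})$. By \eqref{eq:Kbound} and Cauchy's estimate in the variable $z_j$,
\begin{equation}\label{eq:derivs}
\|\partial_j^pK^{[n]}(\z)\|\le R:=8R_0\rho^{-2},\qquad\|\partial_j^pF(\z)\|\le8\rho^{-2}e^{tR_0}
\end{equation}
for $p=0,1,2$ and $|\z|_1\le\rho/2$. The polynomial $P(y)=\sum_{k=0}^{n-2}y^k/k!$ is positive on $\RR$ because $n-2$ is even. For $\z\in\RR^d$, therefore,
$$\int P(\langle\z,\x\rangle)\begin{pmatrix}1&x_j\\x_j&x_j^2\end{pmatrix}\otimes M_t(d\x)\succeq0.$$
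By \eqref{eq:moments}, the blocks of this matrix are the Taylor polynomials of degree $n-2$ of $F$, $\partial_jF$ and $\partial_j^2F$, evaluated at $\z$. For $|\z|_1\le\rho/4$, each of them differs from the function itself by at most $8\rho^{-2}e^{tR_0}2^{-(n-2)}$. Lemma~\ref{lem:commutator} thus applies to $K^{[n]}$ in the variable $z_j$ with $\eta=64\rho^{-2}e^{tR_0}2^{-n}$. For $J^{[n]}=[K^{[n]},\partial_jK^{[n]}]$, it gives
\begin{equation}\label{eq:Jsmall}
\|J^{[n]}(\z)\|^2\le\frac{12mR^2}{t^2}+\frac{24mR\,\eta\,e^{7tR}}{t^3},\qquad\z\in\RR^d,\quad|\z|_1\le\rho/4.
\end{equation}

\emph{Step 2: the Taylor coefficients commute.} Assume that the formal series $J=[K,\partial_jK]$ is not zero. Let $J_q$ be its first non-vanishing homogeneous part, of degree $q$, and choose $\bb\theta\in\RR^d$ with $|\bb\theta|_1=1$ and $J_q(\bb\theta)\ne0$. Put $\varepsilon=1/(4(q+3)^2)$. Since $\ell$ is monotone and $\sum_n1/(n\ell_n)=\infty$, there are infinitely many even $n$ with $\ell_n\le n^\varepsilon$. We let $n\to\infty$ along these and choose $t=\sqrt n$. Then
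$$1/\rho=O(n^\varepsilon),\qquad R=O(n^{2\varepsilon}),\qquad tR=o(n).$$
The last term in \eqref{eq:Jsmall} is therefore exponentially small, and $\|J^{[n]}(\z)\|=O(n^{2\varepsilon-1/2})$, uniformly in the real $\z$ with $|\z|_1\le\rho/4$.

For $n>q$, the series $J^{[n]}$ and $J$ agree up to degree $q$. By \eqref{eq:derivs}, $J^{[n]}$ is bounded by $2R^2$ on the complex set $\{|\z|_1\le\rho/2\}$. Hence, for $0<s\le\rho/4$,
$$\|J^{[n]}(s\bb\theta)-s^qJ_q(\bb\theta)\|\le4R^2(2s/\rho)^{q+1}.$$
The choice $s=n^{-(q+6)\varepsilon}$ is admissible for large $n$ and yields
$$\|J_q(\bb\theta)\|=O\big(n^{(q^2+6q+2)\varepsilon-1/2}\big)+O\big(n^{-\varepsilon}\big)\longrightarrow0,$$
a contradiction. So $[K,\partial_jK]=0$ for all $j$. By Lemma~\ref{lem:formal}, there is a unitary matrix $U$ such that all $U^*K_\alpha U$ are diagonal.

\emph{Step 3: from the origin to all lags.} Fix $t>0$, $\bb\theta\in\RR^d$ with $|\bb\theta|_1=1$, and two distinct columns $\uu,\vv$ of $U$. For $\zeta\in\{1,\imath\}$, let $\mu_\pm$ be the images of the positive measures $(\uu\pm\zeta\vv)^*M_t(\uu\pm\zeta\vv)$ under $\x\mapsto\langle\bb\theta,\x\rangle$. By \eqref{eq:moments}, all moments of $U^*M_tU$ are diagonal, so $\mu_+$ and $\mu_-$ have the same moments $m_n$. By \eqref{eq:moments}, \eqref{eq:Kbound} and Cauchy's estimate,
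$$|m_n|\le2\,n!\,e^{tR_0}\rho_n^{-n}\le2e^{tR_0}(2cn\ell_n)^n.$$
Consequently, $\sum_nm_{2n}^{-1/(2n)}=\infty$. This is Carleman's condition, under which a measure on $\RR$ is determined by its moments \cite{akhiezer1965}. Thus $\mu_+=\mu_-$ for both values of $\zeta$, which means that $\uu^*\exp(-t\G(s\bb\theta))\vv=0$ for all $s\in\RR$. It follows that $U^*\exp(-t\G)U$ is diagonal for every $t>0$, and so is $U^*\G U$. Its diagonal entries $\psi_k$ have positive definite exponentials.

If $\G$ is a cross-variogram, its values are now commuting real symmetric matrices, so it decouples. The converse is Schoenberg's theorem.

(ii) Put $a_k=1/(k\ell_k)$ for $k\ge1$ and $a_0=a_1$. This sequence is non-increasing and summable. By \cite[Theorem 1.3.5]{hoermander1990}, there is a smooth, compactly supported function $u\not\equiv0$ on $\RR$ with
$$|u^{(k)}|\le\frac{2^k}{a_0\cdots a_k}\le2^k\ell_1\,k!\,\ell_k^k,\qquad k\ge1.$$
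Taking the product over the coordinates of the rescaled and normalized autocorrelation of $u$, we obtain a correlation function $\chi$ on $\RR^d$ of class $\ell$ that vanishes outside $[-1,1]^d$. Let $\nu$ be its spectral measure. Choose non-commuting real symmetric matrices $A_1,A_2$ with $\|A_1\|+\|A_2\|\le1$, and define
$$E(\h)=\frac12\sum_{k=1}^2\big(\chi(\h-3k\bb{e_1})+\chi(\h+3k\bb{e_1})\big)A_k,\qquad\G=(1-\chi)I-E.$$
Then $\G$ is even, real symmetric and of class $\ell$, and $\G(\0)=0$. The values $\G(3k\bb{e_1})=I-A_k/2$, $k=1,2$, do not commute. Since $\chi E=0$,
$$\exp(-t\G)=e^{-t}\Big(I+\sum_{n\ge1}\frac{t^n}{n!}\big(\chi^nI+E^n\big)\Big).$$
Now $E$ is the Fourier transform of $S(\x)\nu(d\x)$, where $S(\x)=A_1\cos3x_1+A_2\cos6x_1$ has norm at most one. So $E^n$ is the Fourier transform of a measure that is bounded in norm by the convolution power $\nu^{*n}$. This measure has real symmetric values, because $E^n$ is even and real symmetric. Hence $\chi^nI+E^n$ is positive definite for every $n$, and so is $\exp(-t\G)$. In particular, $\G$ is a cross-variogram.
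\end{proof}

In terms of measures, Theorem~\ref{thm:main} states that a convolution semigroup with positive semi-definite values is commutative as soon as its exponent is analytic at the origin. For the linear model of coregionalization, it takes the following form.

\begin{corollary}\label{cor:lmc}
Let $\G=\sum_{k=1}^pA_k\gamma_k$ with positive semi-definite matrices $A_k$ and linearly independent variograms $\gamma_k$ that are analytic at the origin. Then $\exp(-t\G)$ is positive definite for all $t>0$ if and only if $A_1,\dots,A_p$ commute.
\end{corollary}

\begin{proof}
By linear independence, the values of $\G$ span the same space as $A_1,\dots,A_p$. Apply Theorem~\ref{thm:main}\,(i).
\end{proof}

The example in part (ii) has compactly supported building blocks. Once smoothness is given up, non-commutative examples occur among standard models, too.

\begin{proposition}\label{prop:rough}
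Let $A_1,A_2$ be real symmetric matrices with $\|A_k-I\|\le1-2^{-1/2}$, $k=1,2$. Then $\exp(-t(|h_1|A_1+|h_2|A_2))$ is positive definite on $\RR^2$ for all $t>0$.
\end{proposition}

\begin{proof}
By homogeneity, we may take $t=1$. Put $\varepsilon=1-2^{-1/2}$. Let $W_{jk}$ be the average of all products of $j$ factors $I-A_1$ and $k$ factors $I-A_2$. Then $W_{jk}$ is symmetric, $\|W_{jk}\|\le\varepsilon^{j+k}$, and
$$\exp(-|h_1|A_1-|h_2|A_2)=\sum_{j,k\ge0}\frac{|h_1|^je^{-|h_1|}}{j!}\,\frac{|h_2|^ke^{-|h_2|}}{k!}\,W_{jk}.$$
The function $|h|^je^{-|h|}/j!$ is the Fourier transform of $p_j(x)=\pi^{-1}\re(1+\imath x)^{-j-1}$, and $|p_j|\le p_0$. The spectral density is therefore bounded from below by
$$p_0(x_1)p_0(x_2)\big(2-(1-\varepsilon)^{-2}\big)I=0.\qedhere$$
\end{proof}

\section{Schoenberg-type characterizations beyond the exponential}\label{sec:other}

In the scalar theory, the exponential is the building block of all completely monotone functions. For matrix functions, this role passes to the resolvent. Recall that a Stieltjes function has the form
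\begin{equation}\label{eq:stieltjes}
g(x)=a+\int_{[0,\infty)}\frac{\sigma(dv)}{x+v},\qquad x>0,
\end{equation}
with $a\ge0$ and a positive measure $\sigma$ for which the integral converges. Stieltjes functions are completely monotone, and their class is closed under pointwise limits. A non-negative function on $(0,\infty)$ is a Stieltjes function if and only if it extends analytically to $\CC\setminus(-\infty,0]$ with $\im g(z)\le0$ for $\im z>0$ \cite[Chapters 2 and 7]{schilling2012}. Bounded completely monotone functions are extended to $x=0$ by continuity.

\begin{definition}\label{def:complete}
A cross-variogram is called complete if $\G(\h)=B(\|\h\|^2)$ with
\begin{equation}\label{eq:complete}
B(s)=sA+\int_{(0,\infty)}\frac s{s+r}\,\Sigma(dr),
\end{equation}
where $A$ and the values of the measure $\Sigma$ are real positive semi-definite matrices, and $\int(1+r)^{-1}\tr\Sigma(dr)<\infty$. A cross-variogram on $\RR$ is called concave if $\G(h)=B(|h|)$ for a continuous function $B$ on $[0,\infty)$ that is concave with respect to $\succeq$.
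\end{definition}

Formula \eqref{eq:complete} is the matrix version of a complete Bernstein function \cite{schilling2012}. It covers all linear models of coregionalization built from the variograms $\|\h\|^a$, $\log(1+\|\h\|^a)$ and $\|\h\|^a/(1+\|\h\|^a)$, $0<a\le2$, with arbitrary scales. The concave class contains those built from exponential and spherical variograms. For complete cross-variograms, the next lemma is a classical property of matrix-valued Herglotz functions, cf.\,\cite{gesztesy2000}.

\begin{lemma}\label{lem:resolvent}
If $\G$ is complete or concave and $X$ is a real, strictly positive definite matrix, then the function $(X+\G)^{-1}$ is positive definite.
\end{lemma}

\begin{proof}
Let $\G$ be complete. Formula \eqref{eq:complete} extends $B$ analytically to $\CC\setminus(-\infty,0]$. For $\im z>0$, the numbers $z$ and $z/(z+r)$ have arguments in $(0,\arg z]$. Hence $\y^*(X+B(z))\y$ is non-zero and has its argument in $[0,\arg z]$ for every $\y\in\CC^m\setminus\{\0\}$. In particular, $X+B(z)$ is invertible. For $\vv\in\RR^m$ and $\y=(X+B(z))^{-1}\vv$,
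$$\vv^\top(X+B(z))^{-1}\vv=\overline{\y^*(X+B(z))\y}$$
has a non-positive imaginary part. So this quadratic form is a Stieltjes function, and it is bounded. By Schoenberg \cite{schoenberg1938b}, a continuous function of $\|\h\|^2$ is positive definite in all dimensions if and only if it is completely monotone. This proves the claim.

If $\G$ is concave, then $B$ is non-decreasing, since $B\succeq0$. The matrix inverse is decreasing and convex with respect to $\succeq$. Thus $\vv^\top(X+B)^{-1}\vv$ is non-negative, non-increasing and convex, and P\'olya's criterion applies.
\end{proof}

Mixtures of resolvents are the only functions with this property. This follows from L\"owner's theorem, according to which a function is monotone on the positive definite matrices of all orders if and only if it extends analytically to $\CC\setminus(-\infty,0]$ with non-negative imaginary part in the upper half-plane \cite[Section V.4]{bhatia1997}. Real symmetric matrices suffice here, since Hermitian matrices of order $m$ embed into the real symmetric ones of order $2m$.

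\begin{theorem}\label{thm:stieltjes}
Fix $d\ge1$, and let $g:[0,\infty)\to\RR$ be continuous. Then $g(\G)$ is positive definite for all $m$ and all complete $m$-variate cross-variograms $\G$ on $\RR^d$ if and only if $g$ is a Stieltjes function. It is positive definite for all $m$ and all continuous $m$-variate cross-variograms on $\RR^d$ only if $g$ is constant.
\end{theorem}

\begin{proof}
If $g$ has the form \eqref{eq:stieltjes} and is continuous at zero, then $\sigma(\{0\})=0$ and $\int v^{-1}\sigma(dv)<\infty$. So $g(\G)$ is positive definite by Lemma~\ref{lem:resolvent}.

Conversely, put $\gamma_0(\h)=\|\h\|^2/(1+\|\h\|^2)$. Let $X\succeq0$ be real, and let $\G$ be complete. Then $\gamma_0(\cdot/\varepsilon)X+\G$ is complete as well. Letting $\varepsilon\to0$, we obtain a positive definite function that agrees with the continuous function $g(X+\G)$ outside the origin. In the definition of positive definiteness, replace each point by $N$ distinct nearby points, each carrying the $N$th part of its coefficient. Letting the distances tend to zero and then $N\to\infty$ shows that
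\begin{equation}\label{eq:shifted}
g(X+\G)\ \text{is positive definite}.
\end{equation}
Take $\G=\gamma_0A$ with $A\succeq0$. An even, real symmetric, positive definite function $C$ satisfies $C(\0)\succeq0$ and $C(\0)\succeq C(\h)$. As $\|\h\|\to\infty$, we get $g(X)\succeq0$ and $g(X)\succeq g(X+A)$. By L\"owner's theorem, applied to $-g$, the function $g$ is a Stieltjes function.

Now suppose that $g$ works for all continuous cross-variograms. Then $g$ is a bounded Stieltjes function, and \eqref{eq:shifted} holds for all of them. Let $A_1,A_2$ be the orthogonal projections onto two lines in $\RR^2$ that meet at the angle $\pi/4$. Take $X=xI$ with $x>0$, and
$$\G(\h)=s\big((1-\cos h_1)A_1+(1-\cos\sqrt2h_1)A_2\big).$$
As $s\to0$, the spectral measure of $g(xI+\G)$ has the mass
$$\tfrac18s^2g''(x)(A_1A_2+A_2A_1)+O(s^3)$$
at $(1+\sqrt2)\bb{e_1}$. The matrix $A_1A_2+A_2A_1$ is indefinite, so $g''(x)=0$. Being bounded and affine, $g$ is constant.
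\end{proof}

We obtain a matrix version of the generalized Cauchy family, in analogy to \cite[Corollary 3.6]{doerr2021}.

\begin{corollary}\label{cor:cauchy}
Let $0<\beta\le1$ and $\lambda>0$. Then $(I+\G^\beta)^{-\lambda}$ is positive definite for all $m$ and all complete $m$-variate cross-variograms on $\RR^d$ if and only if $\beta\lambda\le1$.
\end{corollary}

\begin{proof}
For later use, we show more generally that, for $\delta\in\RR$,
\begin{equation}\label{eq:criterion}
y^{-\delta}(1+y^\beta)^{-\lambda}\ \text{is a Stieltjes function}\quad\Longleftrightarrow\quad\delta\ge0\ \text{ and }\ \delta+\beta\lambda\le1.
\end{equation}
For $\delta<0$, the function increases near zero. For $\delta\ge0$, its analytic extension has the argument $-\delta\arg z-\lambda\arg(1+z^\beta)$. As $z$ runs through the upper half-plane, this runs through the interval $(-(\delta+\beta\lambda)\pi,0)$. The imaginary part is thus non-positive throughout if and only if $\delta+\beta\lambda\le1$. Now take $\delta=0$ and apply Theorem~\ref{thm:stieltjes}.
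\end{proof}

So the Cauchy family admits non-commutative examples in all dimensions. The following dichotomy identifies all completely monotone functions that do. It is the counterpart of the Laplace transform version of Schoenberg's theorem \cite[Theorem 3.5]{doerr2021}, and it needs no smoothness of $\G$ at the origin.

\begin{theorem}\label{thm:dichotomy}
Let $m\ge2$, let $f$ be bounded, non-constant and completely monotone, and put
$$N_f=\sup_{x>0}\frac{xf''(x)}{|f'(x)|}.$$
Call a continuous function $B:[0,\infty)\to\RR^{m\times m}$ a solution if, in every dimension $d$, the function $\G(\h)=B(\|\h\|^2)$ is a cross-variogram and $f(t\G)$ is positive definite for all $t>0$.
\begin{enumerate}[label=(\roman*)]
\item If $N_f=\infty$, then every solution decouples.
\item If $N_f<\infty$ and $\beta=\pi^{-1}\arctan(2/N_f)$, then $B^\beta$ is a solution for every $B$ of the form \eqref{eq:complete}. In particular, there are solutions that do not decouple.
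\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $f[x,y]=(f(y)-f(x))/(y-x)$ and $f[x,x]=f'(x)$. We first show that
\begin{equation}\label{eq:unbounded}
\sup_{y>0}\frac{f[qy,y]^2}{f'(qy)f'(y)}=\infty,\qquad0<q<1.
\end{equation}
The function $g=-f'$ is positive, decreasing, log-convex and integrable. Put $N(x)=-xg'(x)/g(x)$. By log-convexity, $N(x)/x$ is non-increasing. This gives
\begin{equation}\label{eq:drop}
g(qy)\ge e^{(1-q)N(y)}g(y),
\end{equation}
and $g(u)\ge g(x)\exp(-N(x)(u-x)/x)$ for $u\ge x$. Averaging the latter over $u\in[qy,y]$ with $x=qy$, and using $(1-e^{-\theta})/\theta\ge1/(1+\theta)$, we get $|f[qy,y]|\ge g(qy)/(1+N(qy)/q)$. Hence
\begin{equation}\label{eq:ratio}
\frac{f[qy,y]^2}{f'(qy)f'(y)}\ge\frac{e^{(1-q)N(y)}}{(1+N(qy)/q)^2}.
\end{equation}
Let $L$ be so large that $e^{(1-q)L}\ge1/q$, and choose $y_0$ with $N(y_0)\ge L$. If $N(q^ky_0)$ were increasing in $k$, then $q^kg(q^ky_0)$ would be non-decreasing by \eqref{eq:drop}. This is impossible, since $xg(x)\to0$ as $x\to0$ for a decreasing integrable function. So there is a $y$ with $N(y)\ge L$ and $N(qy)\le N(y)$. Letting $L\to\infty$ in \eqref{eq:ratio} proves \eqref{eq:unbounded}.

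Now let $B$ be a solution. By \cite{schoenberg1938b}, each $\vv^\top B\vv$ is a Bernstein function, so $B$ is real-analytic on $(0,\infty)$. A Bernstein function with a zero in $(0,\infty)$ vanishes identically. The kernel of $B(s)$ therefore does not depend on $s>0$. After splitting it off, we may assume that $B(s)$ is invertible for $s>0$.

Each $\vv^\top f(tB)\vv$ is completely monotone, again by \cite{schoenberg1938b}. Thus $-\frac d{ds}f(tB(s))\succeq0$. Fix $s>0$ and an orthonormal basis in which $B(s)=\diag(\kappa_1,\dots,\kappa_m)$. In this basis, the derivative has the entries $tf[t\kappa_a,t\kappa_b]B'_{ab}(s)$ \cite[Theorem V.3.3]{bhatia1997}. The minors of order two give
$$f[t\kappa_a,t\kappa_b]^2B'_{ab}(s)^2\le f'(t\kappa_a)f'(t\kappa_b)B'_{aa}(s)B'_{bb}(s),\qquad t>0.$$
By \eqref{eq:unbounded}, $B'_{ab}(s)=0$ whenever $\kappa_a\ne\kappa_b$, that is, $[B,B']=0$ on $(0,\infty)$. By Lemma~\ref{lem:formal}, the Taylor coefficients of $B$ at $s=1$ commute. By analyticity, so do all its values.

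(ii) Write $f(z)=\int e^{-zv}\mu(dv)$ for $\re z>0$, with a finite measure $\mu$ on $[0,\infty)$. Since $\sin s\ge s-s^2/2$, we have for $x>0$ and $0<y\le2x/N_f$
$$-\im f(x+\imath y)=\int e^{-xv}\sin(yv)\,\mu(dv)\ge y|f'(x)|-\tfrac12y^2f''(x)\ge0.$$
So $\im f\le0$ in the sector $0<\arg z<\beta\pi$, and $x\mapsto f(tx^\beta)$ is a Stieltjes function for every $t>0$. If $\G$ is complete, Theorem~\ref{thm:stieltjes} shows that $f(t\G^\beta)$ is positive definite in every dimension. Finally,
$$\G^\beta=\frac{\sin\pi\beta}\pi\int_0^\infty\big(I-v(vI+\G)^{-1}\big)v^{\beta-1}dv$$
is a cross-variogram by Lemma~\ref{lem:resolvent}, and it decouples only if $\G$ does.
\end{proof}

If $N_f<\infty$, then $|f'(x)|\ge|f'(1)|x^{-N_f}$ for $x\ge1$. Hence every $f$ that decays faster than all powers falls under part (i). This includes $\exp(-x^a)$, $0<a\le1$, and the Mat\'ern family. In particular, the phenomenon of Proposition~\ref{prop:rough} does not occur for continuous isotropic models in all dimensions. In contrast, $f(x)=(1+x^a)^{-\lambda}$, $0<a\le1$, has $N_f=1+a\lambda$.

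\section{Matrix versions of Gneiting's space-time model}\label{sec:gneiting}

Multivariate versions of Gneiting's model are usually defined entry by entry. They either share one temporal variogram among the components \cite{bourotte2016} or use a pseudo-variogram \cite{allard2022,doerr2021}. We insert a cross-variogram instead. Let $\G$ be a cross-variogram on $\RR^l$, let $X$ be a real, strictly positive definite matrix, and put $\Psi=X+\G$. For $0<\beta\le1$ and $\tau\in\RR$, consider
\begin{equation}\label{eq:gneiting}
\bb G(\h,\uu)=\Psi(\uu)^{-\tau}\,\varphi\big(\|\h\|^2\Psi(\uu)^{-\beta}\big),\qquad(\h,\uu)\in\RR^d\times\RR^l,
\end{equation}
where all functions are matrix functions. We assume that $\varphi(x)=\int_{(0,\infty)}e^{-xr}\mu(dr)$ for a finite measure $\mu\ne0$. Then $\varphi(\|\h\|^2)$ has the spectral density $f(\|\bb\omega\|^2)$ on $\RR^d$, where
$$f(x)=\int_{(0,\infty)}(4\pi r)^{-d/2}e^{-x/(4r)}\mu(dr),\qquad x>0.$$
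For $m=1$, model \eqref{eq:gneiting} is valid whenever $\tau\ge\beta d/2$, see \cite{gneiting2002} and \cite[Corollary 4.2]{doerr2021}. Stieltjes functions have been used before as generators $\varphi$ \cite{menegatto2020}. For matrix functions, the Stieltjes property is required of the spectral density instead.

\begin{theorem}\label{thm:gneiting}
Fix $d,l\ge1$. Model \eqref{eq:gneiting} is positive definite for all $m$, all $X$ and all complete cross-variograms $\G$ on $\RR^l$ if and only if
$$S(y)=y^{\beta d/2-\tau}f(y^\beta)$$
is a Stieltjes function. In this case, for $l=1$, it is also positive definite for all concave cross-variograms.
\end{theorem}

\begin{proof}
We use the Fourier criterion of \cite{gneiting2002,zastavnyi2011}. Put $\delta=\tau-\beta d/2$. A change of variables for each eigenvalue of $\Psi(\uu)$ gives
$$\bb G(\h,\uu)=\int_{\RR^d}e^{\imath\langle\bb\omega,\h\rangle}\,\Psi(\uu)^{-\delta}f\big(\|\bb\omega\|^2\Psi(\uu)^\beta\big)\,d\bb\omega.$$
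Hence $\bb G$ is positive definite if
\begin{equation}\label{eq:temporal}
\Psi^{-\delta}f(t\Psi^\beta)=t^{\delta/\beta}S(t^{1/\beta}\Psi)\quad\text{is positive definite on }\RR^l\text{ for all }t>0.
\end{equation}
Conversely, if $\bb G$ is positive definite, then so is $\h\mapsto\sum_{i,j}\bb{a_i}^*\bb G(\h,\bb{u_i}-\bb{u_j})\bb{a_j}$ for all $\bb{a_i}$ and $\bb{u_i}$. Its spectral density is continuous outside the origin and thus non-negative there, which is \eqref{eq:temporal}.

If $S$ is a Stieltjes function, \eqref{eq:temporal} follows from \eqref{eq:stieltjes} and Lemma~\ref{lem:resolvent}, for complete and for concave $\G$. Conversely, let \eqref{eq:temporal} hold for $X=\varepsilon I$, $t=1$ and all complete $\G$. By Theorem~\ref{thm:stieltjes}, $S(\varepsilon+\cdot)$ is a Stieltjes function. Letting $\varepsilon\to0$ shows that $S$ is one, too.
\end{proof}

\begin{corollary}\label{cor:matern}
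Let $\varphi(x)$ be proportional to the Mat\'ern function $x^{\nu/2}K_\nu(\sqrt x)$, where $\nu>0$ and $K_\nu$ is the modified Bessel function. Then \eqref{eq:gneiting} is positive definite for all $m$, all $X$ and all complete cross-variograms on $\RR^l$ if and only if
$$\frac{\beta d}2\le\tau\le1-\beta\nu.$$
\end{corollary}

\begin{proof}
Here $f(x)$ is proportional to $(1+x)^{-\nu-d/2}$. Apply \eqref{eq:criterion} with $\delta=\tau-\beta d/2$ and $\lambda=\nu+d/2$.
\end{proof}

The lower bound in Corollary~\ref{cor:matern} is the univariate one, and the upper bound is the price of non-commutativity. For instance,
$$\Psi(u)^{-\beta}\exp\big(-\|\h\|\,\Psi(u)^{-\beta/2}\big),\qquad\Psi(u)=X+\sum_{k=1}^p|u|^{a_k}A_k,$$
is a covariance function on $\RR^2\times\RR$ for all $0<\beta\le2/3$, all $a_k\in(0,2]$ and all positive semi-definite $A_1,\dots,A_p$. The diagonal entries of $\Psi$ may grow at different rates, which a pseudo-variogram does not allow, and no condition links the matrices $A_k$. The Gaussian generator behaves in the opposite way. For $\varphi(x)=e^{-x}$, $X=I$, $\beta=1$ and $\tau=d/2$, condition \eqref{eq:temporal} states that $\exp(-t\G)$ is positive definite for all $t>0$. By Theorem~\ref{thm:main}, a cross-variogram that is analytic at the origin then yields a valid model only if it decouples.

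\end{document}
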